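\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nul}{\mathfrak{n}}
\newcommand{\rnk}{\mathfrak{r}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rk}{rk}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title[An asymptotic converse to Mason's conjecture]{Limit theorems for matroids: an asymptotic converse to Mason's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the strong Mason conjecture, now a theorem, the numbers $I(k)$ of independent $k$-sets of a matroid on $n$ elements are log-concave with respect to a binomial distribution with $n$ trials. We prove a converse for large variance. Every distribution with this log-concavity property and sufficiently large variance is within $\varepsilon$, in total variation, of a distribution proportional to $\lambda^kI(k)$, for some $\lambda>0$ and some matroid on $n$ elements representable over a prescribed field. One may take $\lambda=1$ if a translation is allowed. Hence the densities that arise as scaling limits of the size of a uniformly random independent set are exactly the log-concave ones. We also prove a new inequality for the independence numbers of all matroids. It gives Poissonian upper tails in terms of the true variance, and shows that the large variance hypothesis cannot be removed.
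\end{abstract}

\maketitle

\section{Introduction}

This paper is about the shapes that the independence numbers of a matroid can take. Let $\M$ be a matroid on $n$ elements, and let $I(k)$ be the number of its independent sets of size $k$. Given an \emph{activity} $\lambda>0$, draw an independent set $S$ with probability proportional to $\lambda^{|S|}$. Its size $Z_{\M,\lambda}$ has law
\[
\nu_{\M,\lambda}[k]=\frac{\lambda^kI(k)}{\sum_{j\ge0}\lambda^jI(j)},
\]
and $\lambda=1$ corresponds to a uniformly random independent set. Adiprasito, Huh and Katz \cite{AHK} proved that $I(k)$ is log-concave. The strongest of Mason's conjectures,
\begin{equation}\label{eq:Mason}
I(k)^2\ge\Big(1+\frac1k\Big)\Big(1+\frac1{n-k}\Big)I(k-1)I(k+1),\qquad 0<k<n,
\end{equation}
was then proved by Anari, Liu, Oveis Gharan and Vinzant \cite{ALOV3} and by Br\"and\'en and Huh \cite{BrH}. Write ULC$(n)$ for the set of probability measures $\nu$ on $\{0,\dots,n\}$ such that $\nu[k]/\binom nk$ is log-concave with no internal zeros. These are the measures that are log-concave with respect to a binomial distribution with $n$ trials, and \eqref{eq:Mason} says that $\nu_{\M,\lambda}\in\mathrm{ULC}(n)$.\\

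\noindent For several natural families of distributions, a diverging variance is enough to force a Gaussian limit. This holds for the coefficients of real-rooted polynomials \cite{Harper}, and so for matchings in graphs (see \cite{Kahn}). It also holds for conic intrinsic volumes \cite{Kab}. Jaramillo and Melbourne \cite{JM} asked for limit theorems valid throughout a class of relatively log-concave distributions. Matroids were one of their main examples, and they bounded the distance from the size of a random independent set to binomial and Poisson laws. The entropy of the same variable had been studied by Huh, Schr\"oter and Wang \cite{HSW}. Uniform matroids show that a Gaussian cut off from above can also occur as a limit. As far as we know, the set of all limits had not been determined.\\

\noindent Converses to log-concavity theorems are known in more flexible settings. Shephard \cite{Sh} realized log-concave sequences by mixed volumes, and Huh \cite{Huh} realized them, up to a multiple, by subvarieties of a product of projective spaces. Inequality \eqref{eq:Mason} extends to $M^\natural$-concave weights \cite{ACD}, and there the converse is immediate, since a weight may depend on cardinality alone. In a matroid, however, each independent set counts exactly once, and there are reasons to expect further restrictions. Equality in \eqref{eq:Mason} at one index below the rank forces equality at all smaller indices \cite{MNY,CP}. Moreover, truncation cuts off the upper tail of $\nu_{\M,\lambda}$, while no such operation is available for the lower tail. This leads to our question: which elements of ULC$(n)$ come from matroids?\\

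\noindent We show that, when the variance is large, all of them do, up to a small error in total variation (Theorem \ref{thm:converse}). The matroid has the same number $n$ of elements and may be represented over any given field. In particular, the size of a uniformly random independent set of a binary matroid can be asymptotically uniform, exponential, or have any other log-concave density (Corollary \ref{cor:limits}).

The asymmetry between the two tails is nevertheless real. We prove an inequality for all matroids (Theorem \ref{thm:growth} and Corollary \ref{cor:restart}) that does not follow from \eqref{eq:Mason} and that makes the converse false at bounded variance.\\

\noindent The main tool is Theorem \ref{thm:convex}, which says that at the Gaussian scale every decreasing convex set is asymptotically a matroid. Its proof rests on matroids in which the nullity of a random set is almost an affine function of its size, with any prescribed slope in $(0,1)$. We build them by superposing many truncations, each of which is rarely active. The idea is related to the noise sensitivity of unions of rare events \cite{BKS}. For other work on the rank of random sets, and on matroids with unexpected rank functions, see Balcan and Harvey \cite{BaH}.

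Section \ref{sec:large} states Theorem \ref{thm:convex} and derives its applications. Section \ref{sec:proof} contains its proof, and Section \ref{sec:poisson} treats the new inequality.

\section{The large variance regime}\label{sec:large}

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, $\gamma_d$ for the standard Gaussian measure on $\R^d$, and $\Rightarrow$ for convergence in law. A set $K\subset\R^d$ is \emph{decreasing} if $y\in K$ and $x\le y$ coordinatewise imply $x\in K$.

Consider a sequence of triples $(\F,E,p)$, where $\F$ is a field, $E$ is a set with $n$ elements and $p\in(0,1)$. We call the sequence \emph{admissible} if
\[
v:=np(1-p)\longrightarrow\infty .
\]
The index of the sequence is omitted from the notation. We denote by $R$ the random subset of $E$ that contains each element independently with probability $p$. For any matroid on $E$, conditioning $R$ to be independent gives the random independent set with activity $p/(1-p)$.

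\begin{Theorem}\label{thm:convex}
Let $K\subset\R^d$ be nonempty, closed, convex and decreasing. Let $(\F,E,p)$ be admissible, and let $E=E_1\sqcup\dots\sqcup E_d$ with $|E_i|/n\to\beta_i>0$. For $A\subset E$ define $Y(A)\in\R^d$ by
\[
Y_i(A):=\frac{|A\cap E_i|-p|E_i|}{\sqrt{|E_i|\,p(1-p)}}.
\]
Then there are $\F$-representable matroids $\M$ on $E$ such that
\[
\Pb\big[\{R\text{ is independent in }\M\}\,\triangle\,\{Y(R)\in K\}\big]\longrightarrow0 .
\]
\end{Theorem}

The constraints $|A\cap F|\le\rk(F)$ that define a matroid have coefficients $0$ and $1$. The theorem shows that typical sets retain no trace of this restriction. It is proved in Section \ref{sec:proof}.

\subsection{Applications to independence numbers}
The following is our main result.

\begin{Theorem}[Converse to Mason's conjecture at large variance]\label{thm:converse}
For every $\varepsilon>0$ there is $v_0=v_0(\varepsilon)$ with the following property. Let $\F$ be a field, let $n\ge1$, and let $\nu\in\mathrm{ULC}(n)$ have variance at least $v_0$.
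\begin{enumerate}
\item[(a)] There are an $\F$-representable matroid $\M$ on $n$ elements and $\lambda>0$ such that
\[
d_{TV}(\nu,\nu_{\M,\lambda})\le\varepsilon .
\]
\item[(b)] There are an $\F$-representable matroid $\M$ on at most $n$ elements and $j\in\Z$ such that the law of $Z_{\M,1}+j$ is within $\varepsilon$ of $\nu$ in total variation.
\end{enumerate}
\end{Theorem}

\begin{Remark}
By \eqref{eq:Mason}, the measures $\nu_{\M,\lambda}$ in (a) themselves belong to ULC$(n)$. Either the activity or the translation is needed, because $\E[Z_{\M,1}]\le n/2$. Total variation only sees the bulk of a distribution, so the theorem does not describe the whole sequence $I(k)$. Our proof gives no explicit value of $v_0$.
\end{Remark}

We need two lemmas. The first extracts one-dimensional laws from Theorem \ref{thm:convex}.

\begin{Lemma}\label{lem:realize}
Let $V:\R\to\R$ be convex, Lipschitz and nondecreasing, and let $U$ have density proportional to $e^{-V}\varphi$. For every admissible sequence there are $\F$-representable matroids $\M$ on $E$ such that, with $\lambda=p/(1-p)$,
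\[
(Z_{\M,\lambda}-np)/\sqrt v\Rightarrow U.
\]
\end{Lemma}

\begin{proof}
Fix the admissible sequence. By a diagonal argument, the set of laws that can be obtained as such limits is weakly closed.

For $T\ge1$ and $\beta\in(0,1)$, apply Theorem \ref{thm:convex} with $d=2$, $(\beta_1,\beta_2)=(1-\beta,\beta)$ and
\[
K=\{y\in\R^2 \ ;\ y_2\le -T-V(y_1)/T\}.
\]
This set is closed, convex and decreasing, with $\gamma_2(K)>0$ and $\gamma_2(\partial K)=0$. Since $Y(R)\Rightarrow G\sim\gamma_2$, the law of $Y(R)$ given that $R$ is independent converges to the law of $G$ given $G\in K$. So the law of $\sqrt{1-\beta}\,G_1+\sqrt\beta\,G_2$ given $G\in K$ is obtained as a limit. Letting $\beta\to0$, we obtain the law with density proportional to
\[
\frac{\Phi(-T-V(x)/T)}{\Phi(-T)}\,\varphi(x).
\]
As $T\to\infty$ the fraction tends to $e^{-V(x)}$. It is bounded by $e^{2|V(x)|}$, because $\log\Phi$ is concave and has slope at most $T+1/T$ at $-T$. Dominated convergence completes the proof.
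\end{proof}

The second lemma is a standard passage from weak to local convergence. Densities are identified when they agree almost everywhere.

\begin{Lemma}\label{lem:local}
Let $\xi$ be a sequence of integer-valued log-concave random variables. Suppose that $b\to\infty$ and that $(\xi-a)/b$ converges in law to a distribution with density $f$. Then $f$ is log-concave, and the functions
\[
f_\xi(x):=b\,\Pb\big[\xi=\lfloor a+bx\rfloor\big]
\]
converge to $f$ in $L^1(\R)$. If in addition the law of $\xi$ is in $\mathrm{ULC}(n)$, $a=np$ and $b^2=np(1-p)$, then $f/\varphi$ is log-concave.
\end{Lemma}

\begin{proof}
The $f_\xi$ are unimodal probability densities that converge weakly to $f$. Every subsequence has a further subsequence along which their modes converge in $[-\infty,\infty]$. The distribution functions are convex to the left of the mode and concave to its right, and they converge pointwise. Their derivatives therefore converge almost everywhere, and Scheff\'e's lemma gives convergence in $L^1$.

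Let $x<y<z$ be points of convergence. The log-concavity inequality for the three integers $\lfloor a+bx\rfloor,\lfloor a+by\rfloor,\lfloor a+bz\rfloor$ passes to the limit, so $f$ is log-concave. For the last claim, apply the same reasoning to the quotient of $f_\xi$ by the corresponding function for the binomial law with parameters $n,p$. That function converges pointwise to $\varphi$ by the de Moivre--Laplace theorem.
\end{proof}

We will also use the following consequence of \cite[Theorem 1.1]{BMM}: every integer-valued log-concave $\xi$ satisfies
\begin{equation}\label{eq:max}
\max_k\Pb[\xi=k]\le\Var(\xi)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Take any sequence of triples $(\F,n,\nu)$ with $\nu\in\mathrm{ULC}(n)$ and variance $\sigma^2\to\infty$. It suffices to show that (a) and (b) both hold along a subsequence. Let $\xi\sim\nu$, define $p$ by $\E[\xi]=np$, and put $v=np(1-p)$.

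We have $\sigma^2\le v$. Indeed, let $\mu$ be the binomial law with parameters $n,p$. If $\nu\ne\mu$, the set $\{k\ ;\ \nu[k]>\mu[k]\}$ is an interval $[k_1,k_2]$ of integers, so
\[
\sum_k(k-k_1)(k-k_2)(\nu[k]-\mu[k])\le0 .
\]
The left side equals $\sigma^2-v$, because $\nu$ and $\mu$ have the same mean.

Passing to a subsequence, we may assume that $\sigma/\sqrt v\to s\in[0,1]$ and $(\xi-np)/\sigma\Rightarrow W$. By \eqref{eq:max}, $W$ has a density $f$, and $f$ is log-concave by Lemma \ref{lem:local}.\\

\noindent\textbf{Step I: approximation of the limit.}
If $s>0$, put $t=s$ and $v'=v$. By Lemma \ref{lem:local}, the density of $tW$ is then a log-concave function times $\varphi$.

If $s=0$, choose $t>0$ so small that the density proportional to $f(x)e^{-t^2x^2/2}$ is within $\varepsilon/4$ of $f$ in total variation. Put $v'=\sigma^2/t^2$, so that $v'=o(v)$.

In both cases $v'\to\infty$ and
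\[
(\xi-np)/\sqrt{v'}\Rightarrow tW,
\]
and the law of $tW$ is within $\varepsilon/4$ of a law with density $e^{-V}\varphi$, where $V:\R\to(-\infty,\infty]$ is convex and lower semicontinuous.

For large $c$ the functions $V_c(x)=\inf_y(V(y)+c|x-y|)$ are finite, convex and $c$-Lipschitz, and they increase to $V$. By dominated convergence we can fix $c$ such that the density proportional to $e^{-V_c}\varphi$ is within $\varepsilon/4$ of $e^{-V}\varphi$. It is the density of $U+c$, where $U$ has density proportional to $e^{-V_c(x+c)-cx}\varphi(x)$. Thus
\[
d_{TV}(tW,U+c)\le\varepsilon/2 .
\]
The function $V_c(x+c)+cx$ is convex, Lipschitz and nondecreasing, so Lemma \ref{lem:realize} applies to $U$.

Suppose now that $\zeta$ is a sequence of integer-valued log-concave variables with
\begin{equation}\label{eq:goal}
(\zeta-np)/\sqrt{v'}\Rightarrow U+c .
\end{equation}
Lemma \ref{lem:local}, with $a=np$ and $b=\sqrt{v'}$, gives
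\[
d_{TV}(\xi,\zeta)=\tfrac12\|f_\xi-f_\zeta\|_1\longrightarrow d_{TV}(tW,U+c)\le\varepsilon/2 .
\]
By \eqref{eq:Mason}, it remains to achieve \eqref{eq:goal} with variables $\zeta$ of the forms allowed in (a) and (b).\\

\noindent\textbf{Step II: part (b).}
Apply Lemma \ref{lem:realize} on $n'=\lfloor4v'\rfloor$ elements with parameter $1/2$. Eventually $n'\le4v\le n$. With $j=\lfloor np-n'/2+c\sqrt{v'}\rfloor$, the variable $\zeta=Z_{\M,1}+j$ satisfies \eqref{eq:goal}.\\

\noindent\textbf{Step III: part (a) when $s>0$.}
Put $p'=p+c\sqrt v/n$. Since $p'-p=cp(1-p)/\sqrt v$, we have $p'\in(0,1)$ eventually, and $np'(1-p')\sim v$. Apply Lemma \ref{lem:realize} on $n$ elements with parameter $p'$. With $\lambda=p'/(1-p')$, the variable $\zeta=Z_{\M,\lambda}$ satisfies \eqref{eq:goal}.\\

\noindent\textbf{Step IV: part (a) when $s=0$.}
We use a direct sum in which one summand gives the shape and the other gives the position. Put $\lambda=4p/(1-p)$ and $p'=\lambda/(1+\lambda)$. Both $p'/p$ and $(1-p')/(1-p)$ lie in $[1/4,4]$. Define
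\[
n'=\Big\lfloor\frac{v'}{p'(1-p')}\Big\rfloor,\qquad n''=n-n',\qquad j=\lfloor np-n'p'+c\sqrt{v'}\rfloor .
\]
From $v'=o(v)$ we get $n'=o(n)$, and then $j\sim np$ and $n''-j\sim n(1-p)$. Hence eventually $0<j<n''$ and $\lambda(n''-j)\ge2j$.

Let $\M'$ be given by Lemma \ref{lem:realize} on $n'$ elements with parameter $p'$. To construct $\M''$, choose $n''$ independent uniform vectors in $\{0,1\}^j\subset\F^j$. A subspace of dimension $i$ contains at most $2^i$ points of $\{0,1\}^j$. So any given $j$ of the vectors are linearly independent with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Consequently some $\F$-representable matroid $\M''$ of rank $j$ on $n''$ elements has at least $\frac14\binom{n''}j$ bases. For $0\le i\le j$,
\[
\Pb[Z_{\M'',\lambda}=j-i]\le4\lambda^{-i}\binom{n''}{j-i}\Big/\binom{n''}{j}\le4\cdot2^{-i}.
\]
The matroid $\M=\M'\oplus\M''$ has $n$ elements, and $Z_{\M,\lambda}$ is the independent sum of $Z_{\M',\lambda}$ and $Z_{\M'',\lambda}$. Thus $\zeta=Z_{\M,\lambda}$ satisfies \eqref{eq:goal}.
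\end{proof}

\begin{Corollary}[Limit laws for the size of a random independent set]\label{cor:limits}
Let $f$ be a probability density on $\R$. There exist matroids $\M_\ell$ and numbers $a_\ell\in\R$, $b_\ell>0$ such that $(Z_{\M_\ell,1}-a_\ell)/b_\ell$ converges to the law with density $f$ if and only if $f$ is log-concave. In that case the matroids may be chosen representable over any given field.
\end{Corollary}

\begin{proof}
A limit without atoms forces $b_\ell\to\infty$, so necessity follows from \eqref{eq:Mason} and Lemma \ref{lem:local}.

Conversely, let $f$ be log-concave, and let $\xi$ have mass function proportional to $\binom nkf((k-n/2)/n^{1/4})$, for $n$ large. Its law is in ULC$(n)$. Since $f$ is bounded and decays exponentially, dominated convergence shows that $(\xi-n/2)/n^{1/4}$ converges to the law with density $f$. In particular $\Var(\xi)\to\infty$, and Theorem \ref{thm:converse}(b) applies with $\varepsilon\to0$.
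\end{proof}

\noindent\textit{Open problem}\\
Our matroids can be binary, but the construction does not give graphic ones. Is the number of edges in a uniformly random forest of a graph asymptotically Gaussian whenever its variance diverges?

\subsection{Applications to antichains}
By Sperner's theorem, no antichain in a free matroid is larger than the largest level. The case of a half-plane in Theorem \ref{thm:convex} shows that for general matroids this fails by an unbounded factor.

\begin{Corollary}\label{cor:sperner}
For every field $\F$ and every $C>0$, some $\F$-representable matroid has a family of at least $C\max_kI(k)$ independent sets, none of which contains another.
\end{Corollary}

\begin{proof}
Fix $T>0$. Apply Theorem \ref{thm:convex} with $p=1/2$, $|E_1|=|E_2|=n/2$ and $K=\{2y_1+y_2\le-T\}$. If $S$ is a uniformly random independent set, then $Y(S)$ converges in law to $G\sim\gamma_2$ conditioned on $L:=2G_1+G_2\le-T$.

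Given this event, $L<-T-5/T$ has probability at most $e^{-1}$. So for large $n$ the integer $2|S\cap E_1|+|S\cap E_2|$ lies, with probability at least $1/2$, in a fixed set of at most $2\sqrt n/T$ values. One of these values has probability at least $T/(4\sqrt n)$, and the independent sets that attain it form an antichain.

On the other hand, $G_1+G_2-\frac35L$ is independent of $L$ and has variance $1/5$. By Fatou's lemma, $\liminf\Var(|S|)/n\ge1/40$. By \eqref{eq:max}, for large $n$ every value of $|S|$ has probability at most $7/\sqrt n$. It suffices to take $T=28C$.
\end{proof}

\section{Proof of Theorem \ref{thm:convex}}\label{sec:proof}

For $A\subset E$, let $\F^A\subset\F^E$ be the space of vectors supported on $A$. For a subspace $C\subset\F^E$ put
\[
\nul_C(A):=\dim(C\cap\F^A),\qquad \rnk_C(A):=|A|-\nul_C(A).
\]
These are the nullity and rank functions of the matroid represented by the images of the coordinate vectors in $\F^E/C$. The set $A$ is independent in this matroid exactly when $\nul_C(A)=0$. Adding one element to $A$ increases each function by $0$ or $1$. Both functions are additive under direct sums over disjoint sets of coordinates, and $C\subset C'$ implies $\nul_C\le\nul_{C'}$.\\

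\noindent\textbf{Step I: interpolating between two subspaces.}
The next lemma is an approximate form of the Higgs lift \cite{Higgs} that works over every field. The estimate for random $0/1$ coefficients is a variant of an observation of Odlyzko \cite{Od}.

\begin{Lemma}\label{lem:lift}
Let $B\subset B'\subset\F^E$ be subspaces and let $c\ge0$ be an integer. There are a subspace $C$ with $B\subset C\subset B'$ and a function $\Delta\ge0$ on the subsets of $E$ such that $\E[\Delta(R)^2]\le36$ and
\[
\max(\nul_B,\ \nul_{B'}-c)\ \le\ \nul_C\ \le\ \max(\nul_B,\ \nul_{B'}-c+\Delta).
\]
\end{Lemma}

\begin{proof}
Fix a basis of $B'/B$. Let $\psi_1,\dots,\psi_c$ be linear forms on $B'/B$ whose values on this basis are independent and uniform in $\{0,1\}$. Define $C$ by letting $C/B$ be their common kernel.

One such form vanishes on a given subspace of dimension $u$ with probability at most $2^{-u}$. To see this, choose $u$ coordinates onto which the subspace projects isomorphically. Once the other coefficients of the form are fixed, at most one choice of these $u$ coefficients makes it vanish on the subspace.

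Fix $A\subset E$. Let $U_0$ be the image of $B'\cap\F^A$ in $B'/B$, and let $U_i=U_{i-1}\cap\ker\psi_i$. Then
\[
\dim U_0=\nul_{B'}(A)-\nul_B(A),\qquad \nul_C(A)=\nul_B(A)+\dim U_c .
\]
Let $\Delta(A)$ be the number of $i\le c$ with $U_i=U_{i-1}\ne0$. We always have $\dim U_c\ge\dim U_0-c$. If $U_c\ne0$, then $\dim U_c=\dim U_0-c+\Delta(A)$. This proves both inequalities.

Write $\Delta(A)=\sum_{u\ge1}\Delta_u$, where $\Delta_u$ counts those indices $i$ with $\dim U_i=u$. Then $\Pb[\Delta_u\ge l]\le2^{-ul}$, so
\[
\E[\Delta_u^2]\le\sum_{l\ge1}(2l-1)2^{-ul}\le6\cdot2^{-u}.
\]
By Minkowski's inequality, $\E[\Delta(A)^2]^{1/2}\le\sqrt6\sum_{u\ge1}2^{-u/2}<6$. This holds for every $A$. Averaging over $A=R$, we see that some choice of the forms satisfies $\E[\Delta(R)^2]\le36$.
\end{proof}

\noindent\textbf{Step II: nullity functions with prescribed slopes.}
This is the main step. Truncating a rank function $t$ standard deviations above its mean multiplies its slope by $1-\delta$, where $\delta=\Phi(-t)$. The nonlinear error that this creates has relative variance only $O(\delta/t^2)$. After about $1/\delta$ truncations at separated scales, the slope has changed by a constant factor, while the total error is $O(1/t^2)$.

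\begin{Lemma}\label{lem:slopes}
Let $0<h_1<\dots<h_J<1$. For every admissible sequence there are subspaces $C_1\subset\dots\subset C_J\subset\F^E$ such that
\[
\Var\big(\nul_{C_j}(R)-h_j|R|\big)=o(v),\qquad j=1,\dots,J.
\]
\end{Lemma}

\begin{proof}
For a subspace $D\subset\F^E$ define
\[
a(D):=\Cov(\rnk_D(R),|R|)/v,\qquad b(D):=\Var(\rnk_D(R))/v.
\]
Then
\begin{equation}\label{eq:residual}
\Var\big(\nul_D(R)-h|R|\big)/v=b(D)-2(1-h)a(D)+(1-h)^2 .
\end{equation}
Fix $t>0$ and a standard Gaussian variable $G$. Put $\alpha=\Phi(t)$ and $\omega=\Var(\min(G,t))>0$. We claim that, for every $l\ge0$ and every admissible sequence, there are subspaces $0=D_0\subset\dots\subset D_l\subset\F^E$ with
\begin{equation}\label{eq:claim}
a(D_i)\to\alpha^i,\qquad b(D_i)\to\omega^i,\qquad i=0,\dots,l.
\end{equation}

The case $l=0$ is clear. Assume the claim for $l$, and fix an admissible sequence. Let $n'=\lfloor nv^{-3/4}\rfloor$, so that $v':=n'p(1-p)\sim v^{1/4}\to\infty$. Split $E$ into $\lfloor n/n'\rfloor\sim v^{3/4}$ blocks of size $n'$ and one smaller, possibly empty, block. On each full block place a copy of the chain that the induction hypothesis gives for $n'$ elements. On the last block place the zero subspaces. Let $D_0\subset\dots\subset D_l$ be the direct sums. Variances and covariances add over the blocks, and the last block contributes at most $v'=o(v)$. So this chain satisfies \eqref{eq:claim}.

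The vector $(\rnk_{D_l}(R),|R|)$ is now a sum of independent vectors, one for each block. Let $R'$ be an independent copy of $R$. Replacing $R$ by $R'$ changes each coordinate of a summand by at most the number of elements of $R\triangle R'$ in its block. This number is binomial with mean at most $2v'$. So each coordinate of a summand has fourth central moment $O(v'^4)=O(v)$, and these moments sum to $O(v^{7/4})=o(v^2)$.

Put $\tau^2=\Var(\rnk_{D_l}(R))\sim\omega^lv$. By Lyapunov's theorem,
\[
(X,X'):=\Big(\frac{\rnk_{D_l}(R)-\E[\rnk_{D_l}(R)]}{\tau},\ \frac{|R|-np}{\sqrt v}\Big)\Rightarrow(G,G'),
\]
where $G,G'$ are jointly Gaussian and standard, with correlation $\alpha^l\omega^{-l/2}$. The same moment estimate shows that $X$ and $X'$ have bounded fourth moments.

Apply Lemma \ref{lem:lift} with $B=D_l$, $B'=\F^E$ and $c=\lceil\E[\rnk_{D_l}(R)]+t\tau\rceil$, and call the resulting subspace $D_{l+1}$. In terms of ranks the lemma gives
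\[
\min(\rnk_{D_l},c)-\Delta\le\rnk_{D_{l+1}}\le\min(\rnk_{D_l},c).
\]
Hence $(\rnk_{D_{l+1}}(R)-\E[\rnk_{D_l}(R)])/\tau-\min(X,t)$ tends to zero in $L^2$. It follows that $b(D_{l+1})\to\omega^{l+1}$ and
\[
a(D_{l+1})\to\omega^{l/2}\,\E[G'\min(G,t)]=\alpha^l\,\E[G\min(G,t)]=\alpha^{l+1},
\]
where the last equality is Gaussian integration by parts. The claim is proved.

Next let $t\to\infty$, and write $\delta=1-\alpha$. We have $\min(G,t)=G-(G-t)_+$ and $\Cov(G,(G-t)_+)=\delta$, so
\[
\omega=1-2\delta+\Var((G-t)_+).
\]
Since $\Pb[G>t+x]\le\delta e^{-tx}$ for $x\ge0$, the last term lies in $[0,2\delta/t^2]$. Therefore $\log\omega/\log\alpha\to2$. The integers $l_j=\lfloor\log(1-h_j)/\log\alpha\rfloor$ are nondecreasing in $j$, and as $t\to\infty$,
\[
\alpha^{l_j}\to1-h_j,\qquad \omega^{l_j}\to(1-h_j)^2 .
\]

For fixed $t$, use the claim with $l=l_J$ and take $C_j=D_{l_j}$. By \eqref{eq:residual}, the quotient $\Var(\nul_{C_j}(R)-h_j|R|)/v$ converges along the admissible sequence to
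\[
\omega^{l_j}-2(1-h_j)\alpha^{l_j}+(1-h_j)^2 .
\]
This tends to zero as $t\to\infty$, and a diagonal argument finishes the proof.
\end{proof}

\noindent\textbf{Step III: polyhedra.}
Suppose first that
\[
K=\{y\in\R^d\ ;\ \langle u_j,y\rangle\le t_j\text{ for }j=1,\dots,J\},
\]
where all the coordinates $u_{ij}$ of the vectors $u_j$ are positive. Multiplying $(u_j,t_j)$ by a positive number does not change $K$. We may therefore assume that the numbers $h_{ij}:=u_{ij}/\sqrt{\beta_i}$ satisfy
\[
0<h_{i1}<\dots<h_{iJ}<1\qquad\text{for every }i.
\]
Apply Lemma \ref{lem:slopes} on each $E_i$ with these slopes, and take direct sums over $i$. We obtain subspaces $C_1\subset\dots\subset C_J\subset\F^E$ such that
\begin{equation}\label{eq:linear}
\frac{\nul_{C_j}(R)-\E[\nul_{C_j}(R)]}{\sqrt v}-\langle u_j,Y(R)\rangle\longrightarrow0\quad\text{in probability}.
\end{equation}
The fraction converges in law to a nondegenerate Gaussian, while $\nul_{C_j}\ge0$. This forces $\E[\nul_{C_j}(R)]/\sqrt v\to\infty$. So the integers $c_j=\lfloor\E[\nul_{C_j}(R)]+t_j\sqrt v\rfloor$ are eventually nonnegative. Define
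\[
H:=\max_{1\le j\le J}(\nul_{C_j}-c_j).
\]
By \eqref{eq:linear},
\begin{equation}\label{eq:H}
H(R)/\sqrt v-\max_j\big(\langle u_j,Y(R)\rangle-t_j\big)\longrightarrow0\quad\text{in probability}.
\end{equation}
Since $\nul_{C_j}$ is nondecreasing in $j$, replacing each $c_j$ by $\min_{l\ge j}c_l$ does not change $H$. We make this replacement, so that $0=:c_0\le c_1\le\dots\le c_J$.

Set $C_0=0$ and $B_J=C_J$. For $j=J,\dots,1$, let $B_{j-1}$ and $\Delta_j$ be given by Lemma \ref{lem:lift}, applied to the pair $C_{j-1}\subset B_j$ and the integer $c_j-c_{j-1}$. The required inclusion holds because $B_j\supset C_j$. The lemma says that $\nul_{B_{j-1}}-c_{j-1}$ lies between
\[
\max(\nul_{C_{j-1}}-c_{j-1},\ \nul_{B_j}-c_j)\quad\text{and}\quad\max(\nul_{C_{j-1}}-c_{j-1},\ \nul_{B_j}-c_j+\Delta_j).
\]
By descending induction, with $\Delta=\Delta_1+\dots+\Delta_J$,
\[
\max(0,H)\le\nul_{B_0}\le\max(0,H+\Delta).
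\]

Let $\M$ be the matroid with nullity function $\nul_{B_0}$. Then $R$ is dependent if $H(R)>0$, and it is independent if $H(R)+\Delta(R)\le0$. Moreover $\Delta(R)/\sqrt v\to0$ in probability. The variable $\max_j(\langle u_j,Y(R)\rangle-t_j)$ is nonpositive exactly when $Y(R)\in K$, and its limit law has no atom at zero. Together with \eqref{eq:H}, this proves the theorem for such polyhedra.\\

\noindent\textbf{Step IV: general sets.}
If $K=\R^d$, take the free matroid. Otherwise $K$ is a countable intersection of closed half-spaces. Their outer normals have nonnegative coordinates, because $K$ is nonempty and decreasing. Given $\eta>0$, we can keep finitely many of these half-spaces and perturb their normals to obtain a polyhedron $K'$ as in Step III with $\gamma_d(K\triangle K')<\eta$. Boundaries of convex sets are $\gamma_d$-null, so
\[
\Pb[Y(R)\in K\triangle K']\to\gamma_d(K\triangle K')<\eta .
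\]
Applying Step III to $K'$ and diagonalizing as $\eta\to0$ completes the proof.\qed

\section{The Poissonian regime}\label{sec:poisson}

We now show that matroids do obey constraints beyond \eqref{eq:Mason}. These constraints act at distances from the mean of the order of the variance, so they do not affect the bulk when the variance is large. Fix a matroid $\M$ of positive rank on a set $E$, with rank function $\rk$, and write
\[
z(\lambda):=\E[Z_{\M,\lambda}],\qquad \sigma^2(\lambda):=\Var(Z_{\M,\lambda})=\lambda z'(\lambda).
\]

\begin{Theorem}\label{thm:growth}
For $0<\lambda_0<\lambda_1$,
\begin{equation}\label{eq:growth}
z(\lambda_1)-z(\lambda_0)\le4\,\frac{\lambda_1}{\lambda_0}\,\sigma^2(\lambda_0).
\end{equation}
Consequently, for every $\lambda>0$ and $x\ge4\sigma^2(\lambda)$,
\begin{equation}\label{eq:tail}
\Pb[Z_{\M,\lambda}\ge z(\lambda)+x]\le\Big(\frac{4e\,\sigma^2(\lambda)}{x}\Big)^x .
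\end{equation}
\end{Theorem}

\begin{Remark}
Ultra log-concavity gives Poissonian tails in terms of the mean \cite{AMM}. The point of \eqref{eq:tail} is that the variance, which can be far smaller, takes the place of the mean.
\end{Remark}

\begin{proof}
Let $S$ be the random independent set with activity $\lambda$. We write $S+e$ and $S-e$ for adding and removing an element. Let $A(S)$ be the set of $e\notin S$ such that $S+e$ is independent. For every function $F$,
\begin{equation}\label{eq:palm}
\E\sum_{e\in S}F(S-e,e)=\lambda\,\E\sum_{e\in A(S)}F(S,e).
\end{equation}

\noindent\textbf{Step I: a Poincar\'e inequality.}
For a function $f$ on the independent sets, put $w_e(S)=f(S+e)-f(S)$. Then
\begin{equation}\label{eq:poincare}
\Var(f(S))\le\mathcal E(f):=\lambda\,\E\sum_{e\in A(S)}w_e(S)^2 .
\end{equation}
This is a form of the spectral gap bound of \cite{ALOV2}. We include a short proof by the Bochner method of \cite{BCDP}. Let $\mathcal Lf=P-N$, where
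\[
P(S)=\lambda\sum_{e\in A(S)}w_e(S),\qquad N(S)=\sum_{e\in S}w_e(S-e).
\]
By \eqref{eq:palm}, $\mathcal L$ is self-adjoint and $-\E[f\mathcal Lf]=\mathcal E(f)$. Its kernel consists of the constants. Let $A_2(S)$ be the set of pairs $(e,g)$ with $e\in A(S)$ and $g\in A(S+e)$. Again by \eqref{eq:palm},
\begin{align*}
\E[PN]&=\lambda^2\,\E\sum_{(e,g)\in A_2(S)}w_e(S)\,w_g(S+e),\\
\E[N^2]&=\mathcal E(f)+\lambda^2\,\E\sum_{(e,g)\in A_2(S)}w_e(S+g)\,w_g(S+e).
\end{align*}
Both $A_2(S)$ and $d_{eg}:=w_g(S+e)-w_g(S)$ are symmetric in $e$ and $g$. The pairs in $A(S)^2\setminus A_2(S)$ are exactly those that lie in a common parallel class $\Gamma$ of the contraction $\M/S$. Expanding $(P-N)^2$ therefore gives
\[
\E[(\mathcal Lf)^2]=\mathcal E(f)+\lambda^2\,\E\sum_{(e,g)\in A_2(S)}d_{eg}^2+\lambda^2\,\E\sum_\Gamma\Big(\sum_{e\in\Gamma}w_e(S)\Big)^2\ \ge\ \mathcal E(f).
\]
So every nonzero eigenvalue of $-\mathcal L$ is at least $1$, which proves \eqref{eq:poincare}.\\

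\noindent\textbf{Step II: a lower bound for the variance.}
Fix $q\in(0,1]$. Let $R$ be independent of $S$ and contain each element independently with probability $q$. Define
\[
Q(S):=\E[\rk(S\cup R)\mid S],\qquad y(\lambda):=\E[Q(S)-|S|]\ge0 .
\]
We claim that
\begin{equation}\label{eq:lower}
y(\lambda)\le(\lambda+q)\,z'(\lambda).
\end{equation}
Let $T=S\cup R$. The joint law of $(S,T)$ is proportional to $\lambda^{|S|}q^{|T|-|S|}(1-q)^{|E|-|T|}$. So, given $T$, the set $S$ is the random independent set of the restriction $\M|T$ with activity $\lambda/q$.

The independent sets of any matroid can be partitioned into Boolean intervals $[A,B]$ whose tops $B$ are bases \cite{Crapo,Bj}. Fix such a partition for each $\M|T$, and condition on $T$ and on the interval that contains $S$. Then $\rk(T)-|S|$ is binomial with success probability $q/(\lambda+q)$, so its variance is $\lambda/(\lambda+q)$ times its mean. The variance of $|S|$ is at least its expected conditional variance. Hence $\sigma^2(\lambda)\ge\lambda y(\lambda)/(\lambda+q)$, which is \eqref{eq:lower}.\\

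\noindent\textbf{Step III: a differential inequality.}
Fix $S$ and $e\notin S$. The increment $Q(S+e)-Q(S)$ lies between $0$ and the probability $\pi_e$ that $e$ is not spanned by $(S\cup R)\setminus\{e\}$. The product $q\pi_e$ is the probability that $e$ belongs to $R$ and is a coloop of $\M|(S\cup R)$. There are at most $\rk(S\cup R)-|S|$ such coloops outside $S$. Therefore
\[
\sum_{e\in A(S)}\big(Q(S+e)-Q(S)\big)^2\le\sum_{e\notin S}\pi_e\le\frac{Q(S)-|S|}{q},
\]
and \eqref{eq:poincare} gives $\Var(Q(S))\le\lambda y(\lambda)/q$. The function $Q$ does not depend on $\lambda$, so
\[
\lambda y'=\Cov(Q(S),|S|)-\sigma^2\le\tfrac12\Var(Q(S))-\tfrac12\sigma^2\le\frac{\lambda y}{2q}-\frac{\lambda z'}2 .
\]
Equivalently, $(e^{-\lambda/(2q)}y)'\le-\frac12e^{-\lambda/(2q)}z'$. We integrate over $[\lambda_0,\lambda_1]$ and use $y\ge0$, $z'\ge0$ and \eqref{eq:lower}, to get
\[
z(\lambda_1)-z(\lambda_0)\le2e^{(\lambda_1-\lambda_0)/(2q)}(\lambda_0+q)\,z'(\lambda_0).
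\]
If $\lambda_1-\lambda_0\le1$, the choice $q=\lambda_1-\lambda_0$ gives \eqref{eq:growth}, since $2\sqrt e<4$. Otherwise we use \eqref{eq:lower} with $q=1$:
\[
z(\lambda_1)-z(\lambda_0)\le\rk(E)-z(\lambda_0)=y(\lambda_0)\le(\lambda_0+1)z'(\lambda_0)\le\lambda_1z'(\lambda_0).
\]
This proves \eqref{eq:growth}. Finally, for $s\ge0$,
\[
\log\E\big[e^{s(Z_{\M,\lambda}-z(\lambda))}\big]=\int_0^s\big(z(\lambda e^u)-z(\lambda)\big)\,du\le4\sigma^2(\lambda)(e^s-1).
\]
Markov's inequality with $e^s=x/(4\sigma^2(\lambda))$ gives \eqref{eq:tail}.
\end{proof}

The theorem can be stated in terms of the ratios $\rho_k:=I(k)/I(k-1)$. By \eqref{eq:Mason}, the sequence $k\rho_k$ is nonincreasing. The next result says that, up to a constant, this monotonicity restarts from a new origin whenever the ratios halve.

\begin{Corollary}\label{cor:restart}
Let $1\le a<b<c\le\rk(E)$, and suppose that $\rho_a\ge2\rho_b$. Then
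\[
(c-a)\,\rho_c\le400\,(b-a)\,\rho_b .
\]
\end{Corollary}

\begin{Remark}
This does not follow from \eqref{eq:Mason}. Take $n=4a$, with $\rho_k=2(n-k+1)/k$ for $k\le a$ and $\rho_k=(n-k+1)/k$ for $k>a$. The resulting sequence satisfies \eqref{eq:Mason}. For large $a$ it violates the corollary at $b=a+1$ and $c=2a$.
\end{Remark}

\begin{proof}[Proof of Corollary \ref{cor:restart}]
The ratios $\rho_k$ are nonincreasing. Comparison with a geometric law gives
\[
z(\lambda)\ge k-\frac1{\lambda\rho_k-1}\ \text{ if }\lambda\rho_k>1,\qquad
z(\lambda)\le k-1+\frac{\lambda\rho_k}{1-\lambda\rho_k}\ \text{ if }\lambda\rho_k<1 .
\]
Thus $z(3/(5\rho_b))\ge a-5$, $z(4/(5\rho_b))\le b+3$ and $z(2/\rho_c)\ge c-1$. By the mean value theorem, some $\lambda_0$ between $3/(5\rho_b)$ and $4/(5\rho_b)$ satisfies
\[
z'(\lambda_0)\le5(b-a+8)\rho_b\le45(b-a)\rho_b .
\]
Now \eqref{eq:growth} with $\lambda_1=2/\rho_c$ gives $c-b-4\le360(b-a)\rho_b/\rho_c$. The result follows, since $b-a\ge1$ and $\rho_b\ge\rho_c$.
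\end{proof}

Finally, the threshold in Theorem \ref{thm:converse} must tend to infinity as $\varepsilon\to0$. This remains true if we allow activities, translations and ground sets of any size at the same time.

\begin{Corollary}\label{cor:needed}
For every $v_0$ there are $\varepsilon>0$, $n\ge1$ and $\nu\in\mathrm{ULC}(n)$ with variance at least $v_0$, such that $\nu$ is at total variation distance more than $\varepsilon$ from every integer translate of every $\nu_{\M,\lambda}$.
\end{Corollary}

\begin{proof}
Let $\mu[k]=(1-\theta)\theta^k$, $k\ge0$, be a geometric law with variance larger than $v_0$. Suppose that translates $\pi$ of measures $\nu_{\M,\lambda}$ converge to $\mu$ in total variation. Then $\pi[1]/\pi[0]\to\theta$ and $\pi[-1]/\pi[0]\to0$. By log-concavity the $\pi$ eventually have uniformly geometric tails, so their means and variances are bounded. Passing to the limit in \eqref{eq:tail}, the tail of $\mu$ would decay faster than any exponential, which is false. So $\mu$ is at some distance $2\varepsilon>0$ from the set of all such translates.

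Let $\nu\in\mathrm{ULC}(2m)$ be proportional to $\binom{2m}k\theta^k$ on $m\le k\le2m$, and zero elsewhere. As $m\to\infty$, its translate by $-m$ converges to $\mu$ in total variation, and its variance converges to that of $\mu$. For large $m$ it has the required properties.
\end{proof}

\end{document}
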